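# The Convergence Condition and Critical Depth of Multi-Layer Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known guarantee for quantized multi-layer hierarchical federated learning (QMLHFL) requires a learning rate inversely proportional to the product of the iteration counts, which cancels the speedup from nesting. In this work, we determine when QMLHFL converges on smooth convex losses. We give an explicit condition that is sufficient on every tree, with stochastic gradients and heterogeneous data, and that permits a constant learning rate. On balanced trees with at least two iterations per layer, it is also necessary, up to a universal factor in the quantization variances. The condition reveals a critical depth. With fan-in $b$ and quantization variance $q$, the largest depth that is stable for all such schedules is $(2\ln2-1+o(1))\,b/q$ as $q/b\to0$. Thus no fixed positive variance makes every depth safe. Quadratic losses have no such limit.**

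***Index Terms*—Federated learning, hierarchical systems, quantization, stability, lower bounds**

## I. Introduction

Hierarchical federated learning (FL) combines device updates through intermediate servers. Azimi-Abarghouyi and Fischione [1] proposed QMLHFL, which nests this operation over $N$ layers, each with an iteration count $\tau_n$ and a quantization variance $q_n$. The leading term of their convergence bound is inversely proportional to $\mu T\prod_n\tau_n$, where $\mu$ is the learning rate and $T$ is the number of global iterations.

Their convergence condition, however, implies $\mu L\prod_n\tau_n\le1$, where $L$ is the smoothness constant. In this work, we identify the condition that the algorithm actually needs, and use it to find how deep a hierarchy can be.

### A. Why a Sharp Convergence Condition is Necessary

- **Speed:** Under $\mu L\prod_n\tau_n\le1$, the leading term is at best of order $1/T$, whatever the hierarchy. The experiments in [1] include $\mu L\prod_n\tau_n=16$.
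- **Depth:** A sufficient condition cannot show whether additional layers harm the algorithm or only its analysis.
- **Precision:** Allocating bandwidth requires knowing which quantizers can cause divergence.

### B. Related Works

Quantized local training was analyzed for one layer in [2], for two layers in [3], and for arbitrary depth in [1]. Multi-layer training without quantization was studied in [4], whose layer-wise view of heterogeneity we adopt. These guarantees use learning rates inversely proportional to the global aggregation period. Constant learning rates are understood for flat, unquantized local stochastic gradient descent (SGD) on convex losses [5]–[7]. Other methods accommodate compression by changing the algorithm, through relaxation or control variates [8], [9]. We know of no published necessary condition for nested quantized aggregation, and no earlier result limiting its depth.

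Our proofs borrow three ideas. Tracking an averaged iterate is standard [10]. The drift of noisy iterates on a piecewise quadratic loss comes from [6], [7]. Turning a vector almost without loss by a convex gradient flow or by projections goes back to [11], [12].

### C. Contributions

*Convergence Analysis:* We introduce an explicit index $S$ and prove convergence when it is small (Theorem 1). No constant depends on the depth.

*Matching Converse:* We prove exponential divergence when $S$ is large, even with identical data and exact gradients (Theorem 2).

*Critical Depth:* We show that layers with long rounds share a single budget, $\sum_nq_n/b_n$. For fine quantizers, its critical value is exactly $2\ln2-1$ (Theorem 3).

*Insights:* A convex loss can turn zero-mean quantization errors into a displacement common to sibling servers. Averaging does not reduce this displacement, and every higher layer quantizes it again. This is why depth matters.

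## II. System Model

### A. Multi-Layer Setup

The network is a tree with devices at layer $0$ and the cloud at layer $N$. A child $u$ of a server $v$ has weight $w_u$, the fraction of the devices below $v$ that lie below $u$. The *fan-in* $b_n$ is the reciprocal of the largest weight in layer $n-1$. The tree is *balanced* if, for each $n$, all layer-$n$ servers have the same number of children. That number is then $b_n$.

### B. Learning Problem

Device $i$ has loss $F_i$. Let $F_v$ be the average of the losses below $v$, and let $F$ be the global average. We assume that $F$ attains its minimum $F^*$ at some $x^*$. For the initial model $\mathbf w_0$, we write $R=\|\mathbf w_0-x^*\|$.

## III. Multi-Layer Hierarchical Federated Learning

### A. Algorithm

We state QMLHFL recursively. A *round* of a device is one SGD step with learning rate $\mu$. In a round of a layer-$n$ server holding $x$, each child $u$ performs $\tau_n$ of its own rounds from $x$ and obtains $X_u$. The server then sets

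$$x\leftarrow x+\sum_uw_u\,Q_n(X_u-x).\tag{1}$$

A layer-$n$ round lasts $P_n=\tau_1\cdots\tau_n$ steps, with $P_0=1$. The cloud performs $T$ rounds, or $K=P_NT$ steps. Let $x_k^i$ be the model of device $i$ before step $k$, and let $\bar x_k$ be the average over devices. The cloud models are $\mathbf w_t=\bar x_{tP_N}$.

### B. Quantization

**Assumption 1 (Unbiased Quantization):** Each message uses fresh randomness, with $\mathbb E\,Q_n(x)=x$ and $\mathbb E\|Q_n(x)-x\|^2\le q_n\|x\|^2$.

We write $\nu_n=q_n/b_n$ and $\mathbf q=(q_1,\dots,q_N)$.

## IV. Convergence Analysis

**Assumption 2 (Smoothness):** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (Gradient Variance):** Stochastic gradients use fresh samples, are unbiased for $\nabla F_i$, and have variance at most $\sigma^2$.

**Assumption 4 (Heterogeneity):** For every layer-$n$ server $v$ and every $x$, we have $\sum_uw_u\|\nabla F_u(x)-\nabla F_v(x)\|^2\le\zeta_n^2$.

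Throughout, $h=\mu L\le1/2$. Set $\theta_n=\min\{1,2hP_n\}$ and $\theta_{N+1}=1$. Let $m\le N$ be the largest index with $2hP_m\le1$. Layers $n\le m$ are *short*, and the others are *long*. Define

$$V_0=0,\qquad V_n(\mathbf q)=\frac{q_n+(1+q_n)V_{n-1}(\mathbf q)/\tau_n}{b_n}.$$

This is the worst-case relative variance of a layer-$n$ update on a linear loss in a balanced tree. The *stability index* is

$$S(\mathbf q)=\underbrace{\sum_{n=1}^mV_n(\mathbf q)\,\theta_n\theta_{n+1}}_{S_{\rm s}(\mathbf q)}+\sum_{n=m+1}^N\frac{q_n}{b_n}.\tag{2}$$

With $U_n=\prod_{j\le n}(1+q_j)/b_j$, $\chi=\sum_n\zeta_n\sqrt{\theta_nP_n}$ and $\zeta^2=\sum_n\zeta_n^2$, the post-convergence error is

$$\mathcal E=\mu\sigma^2\sum_{n=0}^m\theta_{n+1}U_n+\mu\chi^2+S_{\rm s}(2\mathbf q)\frac{\zeta^2}{L}.$$

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following holds on every tree under Assumptions 1–4, provided that $S(2\mathbf q)\le c_0$.*

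*(a) If all $F_i$ are convex, then*

$$\frac1K\sum_{k<K}\mathbb E\,F(\bar x_k)-F^*\le C_0\left(\frac{R^2}{\mu T\prod_n\tau_n}+\mathcal E\right).$$

*(b) If all layers are short, then without convexity,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar x_k)\|^2\le C_0\left(\frac{F(\mathbf w_0)-F^*}{\mu T\prod_n\tau_n}+L\mathcal E\right).$$

*Proof:* See Appendix A. ∎

For the converse, fix the tree and the parameters $\tau_n,q_n,\mu,L$. An *instance* consists of a convex $L$-smooth loss shared by all devices, exact gradients, an initial model, and quantizers satisfying Assumption 1. Its dimension is arbitrary. We call the parameters:

- *stable* if $\sum_{t\ge0}(\mathbb E F(\mathbf w_t)-F^*)/R^2$ is bounded over all instances;
- *divergent* if there are $c>0$ and $\gamma>1$ such that, for every $T$, some instance has $\mathbb EF(\mathbf w_T)-F^*\ge c\gamma^TR^2>0$.

**Theorem 2.** *On a balanced tree with $\tau_2,\dots,\tau_N\ge2$, the parameters are divergent if $S(\mathbf q/4)\ge2^{25}$.*

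*Proof:* See Appendix B. ∎

Since $S(c\mathbf q)\ge cS(\mathbf q)$ for $c\ge1$, the two theorems give the following characterization.

**Corollary 1.** *There is a universal $C$ such that, in the setting of Theorem 2, the parameters are stable if $S(C\mathbf q)\le1$ and divergent if $S(\mathbf q/C)\ge1$.*

*Remark 1:* Take $\mu=1/(2L)$ and $\tau_1\ge2$. All layers are then long, and $S=\sum_nq_n/b_n$ does not involve the iteration counts. The first term in Theorem 1(a) becomes $O(LR^2/(T\prod_n\tau_n))$. This is the full product speedup. The error $\mathcal E$ still grows with $\mu$.

*Remark 2:* On balanced trees with all layers short and all $\tau_n\ge2$, the $\sigma^2$ term in Theorem 1(b) agrees with that of [1] up to a constant. Theorem 2 shows that our condition is essentially necessary in this non-convex regime as well.

*Remark 3:* Short layers are discounted by $\theta_n\theta_{n+1}$, while long layers are not. Upper-layer precision can therefore decide stability, although [1] finds that lower-layer precision weighs more in the post-convergence error.

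## V. Critical Depth

We now ask which hierarchies are stable for all iteration counts.

**Theorem 3.** *Let $\Sigma=\sum_{n=1}^Nq_n/b_n$ and $s^*=2\ln2-1\approx0.386$. Fix any $\mu\le1/(2L)$.*

*(a) If $\Sigma<1/9$, then every tree is stable for all iteration counts.*

*(b) For every $s<s^*$ there is $\bar\nu>0$, depending only on $s$, such that every tree with $\Sigma\le s$ and $\max_n\nu_n\le\bar\nu$ is stable for all iteration counts $\tau_n\ge2$.*

*(c) If the tree is balanced, $q_N>0$ and $\Sigma\ge s^*$, then some iteration counts $\tau_n\ge2$ are divergent.*

*Proof:* See Appendices C and D. ∎

**Corollary 2.** *Consider balanced trees with $b_n=b$ and $q_n=q>0$. The largest depth that is stable for all $\tau_n\ge2$ is*

$$N^*=(2\ln2-1+o(1))\,\frac bq\qquad\text{as }q/b\to0.$$

*Remark 4:* Part (c) uses large iteration counts, but the phenomenon does not need them. By Theorem 2, the schedule $\tau_n=2$ with $\mu=1/(2L)$ also diverges at depth $O(b/q)$.

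Two *special cases* show where the limit comes from and how to avoid it.

a) The limit is absent for quadratic losses.

**Proposition 1.** *If $b_n>1+2q_n$ for all $n$, then QMLHFL is stable over quadratic instances at every depth.*

*Proof:* Take $x^*=0$ and let $H$ be the Hessian. We show by induction that no round increases $\mathbb E\|x\|^2$. A child's output has mean $Ax$, where $A=(I-\mu H)^{P_n}$. Its variance is therefore at most $d=\|x\|^2-\|Ax\|^2$. Since $0\preceq A\preceq I$, we also have $\|x-Ax\|^2\le d$, so $\mathbb E\|X_u-x\|^2\le2d$. Hence (1) decreases $\mathbb E\|x\|^2$ by at least $(1-(1+2q_n)/b_n)d$. Sum this at the cloud, using $d\ge2\mu(F(x)-F^*)$. ∎

b) The standard relaxation of compressed updates (cf. [8]) removes the limit.

**Proposition 2.** *If the sum in (1) is multiplied by $\gamma_n=1/(1+\nu_n)$, then every instance satisfies*

$$\sum_k(\mathbb EF(\bar x_k)-F^*)\le\frac{R^2}{2\mu}\prod_n(1+\nu_n).$$

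*Proof:* Expanding the square shows that the new model $x'$ satisfies

$$\mathbb E\|x'-x^*\|^2\le(1-\gamma_n)\|x-x^*\|^2+\gamma_n\sum_uw_u\mathbb E\|X_u-x^*\|^2.$$

A device step at $x$ decreases $\|x-x^*\|^2$ by at least $2\mu(F(x)-F^*)$. Layer $n$ retains a fraction $\gamma_n$ of each decrease. Summation and convexity finish the proof. ∎

## VI. Conclusions

In this work, we characterized the convergence condition of QMLHFL and found its asymptotically exact critical depth. Nesting delivers the full product speedup on convex losses as long as the layers respect a shared quantization budget.

The converses are worst-case over Assumption 1 and use a dimension that grows with $T$. They do not assert divergence for a particular practical quantizer. Our guarantees for long layers require convexity, and the constants in Theorems 1 and 2 are not optimized. Future research can examine specific quantizers and exact thresholds for unbalanced trees.

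## Appendix A: Proof of Theorem 1

The symbol $\lesssim$ hides universal constants. We write $\langle\cdot\rangle$ for expectation combined with averaging over devices, and $\|a\|_*^2=\langle\|a\|^2\rangle$. A server's quantities are assigned to all devices below it.

Let $\Pi_n$ average over devices with the same layer-$n$ ancestor. These maps are nested orthogonal projections. If $c$ is constant below each layer-$l$ server, then

$$\|(\Pi_{l-1}-\Pi_l)\nabla F_i(c)\|_*\le\zeta_l.\tag{3}$$

All second moments are finite. Gradient and quantization errors are martingale differences, so they are mutually orthogonal. In particular, (1) produces $\Pi_nX+e$, where $e$ has conditional mean zero and

$$\|e\|_*^2\le\nu_n\|X-x\|_*^2.\tag{4}$$

**Short Layers:** Put

$$y_k=\Pi_mx_k,\quad g_k=\nabla F_i(x_k^i),\quad G=\sum_k\|g_k\|_*^2,\quad\Delta=\sum_k\|x_k-y_k\|_*^2.$$

For $n\le m$, the increment in a layer-$n$ round $I$ is $-\mu\sum_{k\in I}\Pi_ng_k+Z$, where $Z$ collects the errors. Let $z_n$ be the sum of $\|Z\|_*^2$ over these rounds. Then $z_0\le\mu^2\sigma^2K$, and orthogonality and (4) give

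$$z_n\le z_{n-1}/b_n+\nu_n\big(\mu\sqrt{P_nG}+\sqrt{z_{n-1}}\big)^2.$$

The triangle inequality in $\mathbb R^2$ gives, for $a,\alpha,\beta\ge0$,

$$\sqrt{(\alpha+\beta)^2+q(a+\alpha+\beta)^2}\le\sqrt{2qa^2+(1+2q)\alpha^2}+\beta\sqrt{1+q}.$$

By induction,

$$\sqrt{z_n}\le\mu\sqrt{P_nV_n(2\mathbf q)G}+\mu\sigma\sqrt{U_nK}.\tag{5}$$

Since the start of the current layer-$m$ round, $x_k$ has changed by the increments of the completed layer-$n$ rounds within the current layer-$(n+1)$ round, for $n<m$. Apply $\mathrm{Id}-\Pi_m$ to this sum.

Each layer-$n$ term $Z$ appears for at most $P_{n+1}$ values of $k$. Replacing $g_s$ by $\nabla F_i(y_s)$ costs at most $L\|x_s-y_s\|_*$. After this replacement, the layer-$l$ difference in (3) appears for at most $P_l$ steps $s$. Therefore

$$\sqrt\Delta\le\Big(\sum_{n<m}P_{n+1}z_n\Big)^{1/2}+hP_m\sqrt\Delta+\mu\sqrt K\sum_{l\le m}P_l\zeta_l.$$

Since $hP_m\le1/2$, (5) yields

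$$H_{\rm s}:=z_m+h\Delta\lesssim S_{\rm s}(2\mathbf q)\frac\mu LG+\mu^2K\Big(\sigma^2\sum_{n=0}^m\theta_{n+1}U_n+\chi^2\Big).\tag{6}$$

Before any long aggregation, one step takes $y_k$ to $y_k^+=y_k-\mu\Pi_mg_k+\eta_k$. Here $\eta_k$ has conditional mean zero and $\sum_k\|\eta_k\|_*^2=z_m$.

**Part (b):** Now $y_k=\bar x_k$. Put $A=\sum_k\mathbb E\|\nabla F(y_k)\|^2$. Smoothness gives

$$\mathbb EF(y_{k+1})\le\mathbb EF(y_k)-\tfrac\mu2\mathbb E\|\nabla F(y_k)\|^2+\tfrac{\mu L^2}2\|x_k-y_k\|_*^2+\tfrac L2\|\eta_k\|_*^2.$$

Thus $\mu A\le2(F(\mathbf w_0)-F^*)+LH_{\rm s}$. Also $G\le3(A+K\zeta^2+L^2\Delta)$, so (6) gives $H_{\rm s}\lesssim c_0(\mu A/L+H_{\rm s})+\mu K\mathcal E$. For small $c_0$, these inequalities prove (b).

**One-Step Comparison:** Assume convexity, and let $B_i(a,c)=F_i(a)-F_i(c)-\nabla F_i(c)^\top(a-c)$. Define $B_v$ likewise. The map $\Phi=\mathrm{Id}-\mu\nabla F_v$ is nonexpansive.

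Fix a layer $n\ge m$. Below each of its nodes $v$, take a common point $c_k$ known at time $k$, and set $c_{k+1}=\Phi c_k$. For $\delta_k=g_k-\nabla F_i(c_k)$,

$$\begin{aligned}\delta_k^\top(y_k-c_k)&=B_i(y_k,c_k)+B_i(c_k,x_k)-B_i(y_k,x_k)\\&\ge B_i(y_k,c_k)+\tfrac1{2L}\|\delta_k\|^2-\tfrac L2\|x_k-y_k\|^2.\end{aligned}$$

We have $y_k^+-c_{k+1}=y_k-c_k-\mu(\Pi_m\delta_k+\beta)+\eta_k$, where $\beta=(\Pi_m-\Pi_n)\nabla F_i(c_k)$. Put $r_{l,k}=\|(\Pi_{l-1}-\Pi_l)y_k\|_*$. By (3),

$$|\langle\beta^\top(y_k-c_k)\rangle|\le\sum_{l>m}\zeta_lr_{l,k}.\tag{7}$$

Expanding the square, with $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, gives

$$\|y_k^+-c_{k+1}\|_*^2\le\|y_k-c_k\|_*^2-2\mu\langle B_i(y_k,c_k)\rangle-\tfrac\mu{4L}\|\delta_k\|_*^2+\omega_k,\tag{8}$$

where

$$\omega_k=\|\eta_k\|_*^2+h\|x_k-y_k\|_*^2+\sum_{l>m}(3\mu^2\zeta_l^2+2\mu\zeta_lr_{l,k}).$$

A long aggregation at a layer $l\le n$ changes this squared distance by $\|e\|_*^2-\|X-\Pi_lX\|_*^2$. Let $\mathcal N$ and $J$ be the sums of $\|e\|_*^2$ and $\|X-\Pi_lX\|_*^2$ over all long aggregations. Put $H=\mathcal N+\sum_k\omega_k$.

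First take $n=N$ and $c_k=x^*$. Then

$$J+2\mu\sum_k\langle B_i(y_k,x^*)\rangle+\frac\mu{4L}\sum_k\|g_k-\nabla F_i(x^*)\|_*^2\le R^2+H.\tag{9}$$

Next, in a long layer-$n$ round $I$ starting from $x$ at time $t$, take $c_{t+s}=\Phi^sx$. Let $H_I$ be the part of $H$ arising in $I$. For $s<P_n$,

$$\|y_{t+s}-\Phi^sx\|_*^2\le H_I,\qquad\|X-\Phi^{P_n}x\|_*^2\le H_I.\tag{10}$$

Hence $\sum_kr_{n,k}^2\le P_nH$. The heterogeneity terms in $H$ therefore total at most $3\mu^2K\chi^2+2\mu\chi\sqrt{KH}$, and

$$H\lesssim H_{\rm s}+\mathcal N+\mu K\mathcal E.\tag{11}$$

Finally, linearize the convex function $B_i(\cdot,x^*)$ at $\Pi_ny_k$, and bound the two gradient terms as in (7). With (9), this gives, for every $n\ge m$,

$$2\mu\sum_k\langle B_v(\Pi_ny_k,x^*)\rangle\le R^2+3H.\tag{12}$$

**Long Layers:** Fix $n>m$ and $P=P_n$. Let $\Psi(p)=\|p-\Phi^Pp\|$. This function is $2$-Lipschitz and does not increase under $\Phi$. The descent inequality and Cauchy–Schwarz give $\Psi(p)^2\le2\mu P(F_v(p)-F_v(\Phi^Pp))$. It follows that

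$$\Psi(p)^2\le4\mu P\,B_v(p,x^*)+4\mu^2P^2\|\nabla F_v(x^*)\|^2.\tag{13}$$

Since $\|\nabla F_v(x^*)\|_*^2\le\sum_{l>n}\zeta_l^2$, the last term contributes at most $4\mu K\mathcal E$ over all layer-$n$ rounds.

Let $x'$ start the round after $I$. For each $s<P$,

$$\Psi(x')\le\Psi(\Pi_ny_{t+s})+2\|\Pi_ny_{t+s}-\Phi^sx\|+2\|\Pi_nX-\Phi^Px\|+2\|x'-\Pi_nX\|.$$

The last difference consists of quantization errors and higher-layer averaging jumps. Each of these two families is orthogonal, so the mean squares of this difference sum to at most $2(\mathcal N+J)$.

Square the display, average over $s$, and sum over rounds. For the first round, use $\Psi(\mathbf w_0)\le2R+\Psi(x^*)$. By (9), (10), (12) and (13),

$$\sum_I\|X-x\|_*^2\lesssim R^2+H+\mu K\mathcal E.$$

The constant depends neither on the layer nor on the length of its rounds. By (4), $\mathcal N\lesssim c_0(R^2+H+\mu K\mathcal E)$. By (6) and (9), $H_{\rm s}\lesssim c_0(R^2+H)+\mu K\mathcal E$. For small $c_0$, (11) now gives $H\lesssim R^2+\mu K\mathcal E$. Inequality (12) with $n=N$ proves (a). ∎

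## Appendix B: Proof of Theorem 2

We use Khintchine's inequality [13]: independent uniform signs satisfy $\mathbb E|\sum_ja_j\varepsilon_j|\ge(\sum_ja_j^2/2)^{1/2}$.

**Scripted Errors:** Quantizers may be allowed to depend on time. To see this, append a *clock* coordinate with loss $Lc^2/2$ and initial value $1$, and never perturb it. Its displacement during a layer-$n$ round determines the time, so a fixed $Q_n$ can read the time from its input.

A *script* perturbs each layer-$n$ message $D$ at time $t$ by a fresh sign times a deterministic vector $a_{n,t}$. It is *feasible* if $2\|a_{n,t}\|^2\le q_n\mathbb E\|D\|^2$ for every message.

A feasible script of finite length yields an instance. Take the direct sum of $r$ copies with independent signs. Let $Q_n$ apply the scripted perturbation when its squared norm is at most $q_n$ times that of the input, and transmit exactly otherwise. This satisfies Assumption 1. By the law of large numbers, with probability tending to one as $r\to\infty$, every perturbation is applied and the final loss per copy is at least half its scripted expectation. It therefore suffices to construct a script.

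**Epochs:** We will choose a layer $\ell$ and an epoch length $P^*$, a multiple of $P_\ell$, with $hP^*\ge1/2$. If $\ell<N$, it will satisfy $P^*\le P_{\ell+1}$. Pack each layer-$(\ell+1)$ round, or the whole time axis if $\ell=N$, with consecutive epochs. The gaps are shorter than $P^*$.

Unless stated otherwise, each coordinate has the $L$-smooth convex loss

$$\varphi(x)=\tfrac\lambda2x^2+\tfrac L4x_+^2,\qquad\lambda=\frac1{4\mu P^*}\le\frac L2.$$

All devices have the same marginal law, and aggregation preserves means. Thus

$$\mathbb Ex_{k+1}=(1-\mu\lambda)\mathbb Ex_k-\tfrac h2\mathbb E(x_k)_+.\tag{14}$$

A *carrier of strength $A$* is a set of coordinates that receive no further perturbations and whose means are nonpositive, with Euclidean norm at least $A$. Initially, one coordinate equals $-1$ and all others are zero.

By (14), a carrier keeps half its strength for $2P^*$ steps. During the next epoch, devices below one layer-$\ell$ server agree on its coordinates and follow exact gradient descent. Each coordinate moves monotonically, by at least $\mu\lambda|x|$ per step. The carrier therefore contributes at least

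$$\big(P_nA/(8P^*)\big)^2\tag{15}$$

to $\mathbb E\|D\|^2$ for each layer-$n$ message in that epoch, $n\le\ell$.

We show that each epoch can create a carrier of strength $2A$ on fresh coordinates. After $j$ completed epochs, the expected loss is then at least $\lambda4^j/8$, which proves divergence. One of the following two cases holds.

**Case 1: $\sum_{n>m}\nu_n\ge2^{20}$.** Consider messages of a long layer $n$ with $\mathbb E\|D\|^2\ge\Gamma$, at a time when no higher layer aggregates. A *kick* perturbs a fresh coordinate with amplitude $\alpha=\sqrt{q_n\Gamma/2}$.

The server obtains a symmetric value $\xi$ with $\mathbb E\xi_+\ge\alpha/\sqrt{8b_n}$. After $P=P_{m+1}$ steps, the mean is

$$-\mathbb E\xi_+\big[(1-\mu\lambda)^P-(1-\mu\lambda-h/2)^P\big].$$

We have $1-(1-h/2)^P\ge1/5$ and $(1-\mu\lambda)^{P^*}\ge3/4$. By (14), the mean stays below $-\alpha/(20\sqrt{b_n})$ until the epoch ends. Its square is at least $\kappa\nu_n\Gamma$, where $\kappa=1/800$. Call this lower bound the *energy* of the kick.

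Define $\Lambda_m=1$ and $\Lambda_n=\Lambda_{n-1}(1+\kappa\nu_n\Lambda_{n-1})$. We claim that a kick of energy $B$ at the start of a layer-$(n+1)$ round can be extended to kicks of total energy $\Lambda_nB$, all attained by the end of that round.

This is immediate for $n=m$. For $n>m$, use the inductive claim in the first layer-$n$ round. The affected coordinates start that round with mean zero, so its messages satisfy $\mathbb E\|D\|^2\ge\Lambda_{n-1}B$. Make a kick of energy $\kappa\nu_n\Lambda_{n-1}B$, and use the inductive claim again in the second layer-$n$ round.

Some long layer $\ell$ has $\kappa\nu_\ell\Lambda_{\ell-1}\ge1024$. Otherwise,

$$1\ge\sum_{n>m}\Big(\frac1{\Lambda_{n-1}}-\frac1{\Lambda_n}\Big)\ge\frac{\kappa}{1025}\sum_{n>m}\nu_n>1.$$

Choose this $\ell$ and $P^*=2P_\ell$. By (15), the first round permits a kick of energy $\kappa\nu_\ell A^2/256$. The second round multiplies it by $\Lambda_{\ell-1}$, giving total energy at least $4A^2$.

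**Case 2: $S':=S_{\rm s}(\mathbf q/4)\ge2^{24}$.** Choose $\ell=m$ and $P^*=(\lfloor1/\theta_m\rfloor+1)P_m$. Then $1/2<hP^*\le1$, and $P^*\le P_{m+1}$ if $m<N$. Put $s=A/(8P^*)$.

Use two fresh coordinates: $\Xi$ with zero loss and $x$ with loss $\varphi$. In each layer-$n$ message of the epoch, $n\le m$, perturb both with the same sign and amplitude $\alpha_n$, where

$$\alpha_n^2=\tfrac{q_n}4(P_n^2s^2+\tau_nv_{n-1}),\qquad v_n=\frac{\tau_nv_{n-1}+\alpha_n^2}{b_n},\qquad v_0=0.$$

Here $v_n=s^2P_n^2V_n(\mathbf q/4)$ is the variance of a layer-$n$ increment of $\Xi$. The script is feasible by (15).

For the rest of this case, read $\tau_{m+1}$ as $P^*/P_m$, and let all sums over $k$ run through the epoch. At a uniformly chosen step, $\operatorname{Var}\Xi_k=\sum_{n\le m}d_nv_n$, with $d_n$ uniform on $\{0,\dots,\tau_{n+1}-1\}$. The maximum of this variance is

$$v=\sum_{n\le m}(\tau_{n+1}-1)v_n\ge A^2S'/512,$$

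and its average is $v/2$. The average standard deviation is thus at least $\sqrt v/2$. Khintchine's inequality gives

$$h\sum_k\mathbb E|\Xi_k|\ge A\sqrt{S'}/128\ge32A.$$

Let $Y=h\sum_k\mathbb E(x_k)_+$. By (14), $-Y/2\le\mathbb Ex_k\le0$, and the final mean is at most $-3Y/8$. Since $|x|=2x_+-x$, we obtain $h\sum_k\mathbb E|x_k|\le5Y/2$.

The difference $x_k-\Xi_k$ consists of averaged gradient steps, and $|\varphi'(x)|\le L|x|$. Therefore $\mathbb E|x_k-\Xi_k|\le5Y/2$, and $h\sum_k\mathbb E|\Xi_k|\le5Y$. The final mean of $x$ is at most $-12A/5$, as required. ∎

## Appendix C: Proof of Theorem 3(a) and (b)

We use the notation $\langle\cdot\rangle$ and $\|\cdot\|_*$ of Appendix A. Put $f=F-F^*$ and $\Phi=\mathrm{Id}-\mu\nabla F$. This map is nonexpansive, does not increase $f$, and satisfies the standard inequalities

$$\begin{aligned}\|\Phi x-p\|^2&\le\|x-p\|^2+2\mu(f(p)-f(\Phi x)),\\\|\Phi x-x^*\|^2&\le\|x-x^*\|^2-2\mu f(x).\end{aligned}\tag{16}$$

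For an interval $[a,b)$, let $D=2\mu\sum_{a\le k<b}\langle f(x_k)\rangle$. Let $\mathcal N_n$ be the sum of $\|e\|_*^2$ over layer-$n$ aggregations at times in $(a,b]$, and call it the *noise* of layer $n$. Write $\mathcal N=\sum_n\mathcal N_n$, with partial sums $\mathcal N_{\le l}$, $\mathcal N_{>l}$, and so on. On the whole run, $D\le R^2+\mathcal N$.

A *shadow* is a continuation of the run with exact messages. By nonexpansiveness, its mean squared distance from the true run is at most the noise added since they separated.

Define

$$M_n(x)=\min_p\{\|x-p\|^2+2\mu P_nf(p)\}.$$

This function is convex in $x$ and nondecreasing in $n$. A zero-mean perturbation $e$ increases its expectation by at most $\mathbb E\|e\|^2$. For a single layer-$n$ round $[a,b)$, $n\ge0$,

$$\langle M_n(x_b)\rangle\le5\mathcal N+D.\tag{17}$$

To see this, test $M_n(X)$ with $p=\Phi^{P_n-s}x_{a+s}$, where $X=\Phi x_a$ if $n=0$. Both $X$ and $p$ are within $\sqrt{\mathcal N}$ of $\Phi^{P_n}x_a$ in $\|\cdot\|_*$. Average over $s<P_n$, and then apply the final aggregations.

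**Displacement Bound:** Let $[a,b)$ consist of layer-$n$ rounds starting at times $t_j$, and let $M\ge\langle M_n(x_a)\rangle$. Fix $0\le u<P_n$. In round $j$, start a shadow at $t_j+u$. Let $X_j$ and $Y_j$ be the true and shadow outputs of the children.

Let $\Lambda$ be the total noise of layers below $n$ added after these starting times within their rounds. Then $\sum_j\|X_j-Y_j\|_*^2\le\Lambda$.

Along the shadow, $\langle f\rangle$ does not increase. For any $p$ known at time $t_j$ and common below each layer-$n$ server, (16) gives

$$\|Y_j-p\|_*^2+2\mu(P_n-u)\langle f(Y_j)\rangle\le\|x_{t_j}-p\|_*^2+2\mu P_n\langle f(p)\rangle+E_j,\tag{18}$$

where $E_j$ is the noise in $(t_j,t_j+u]$.

Let $p_0$ attain $M_n(x_a)$. Let $p_{j+1}$ be the average of $Y_j$ below the highest server that aggregates at time $t_{j+1}$. Then $\langle f(p_{j+1})\rangle\le\langle f(Y_j)\rangle$. Moreover, $x_{t_{j+1}}-p_{j+1}$ is an average of $X_j-Y_j$ plus fresh errors. Hence

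$$\sum_{j\ge1}\|x_{t_j}-p_j\|_*^2\le\Lambda+\mathcal N_{\ge n}.$$

Sum (18) with $p=p_j$, using $\Lambda+\sum_jE_j=\mathcal N_{<n}$. For $W_n=\sum_j\|X_j-x_{t_j}\|_*^2$, the triangle inequality through $Y_j$ and $p_j$ gives

$$\sqrt{W_n}\le\sqrt\Lambda+\sqrt{M+\Lambda+\mathcal N_{\ge n}}+\sqrt{M+\mathcal N+2\mu u\textstyle\sum_j\langle f(Y_j)\rangle}.\tag{19}$$

**Part (a):** With $u=0$, we have $\Lambda=\mathcal N_{<n}$. By (4) and (19),

$$\mathcal N_n\le9\nu_n(M+\mathcal N).\tag{20}$$

On the whole run, take $M=R^2$ and sum over $n$. This gives $D\le R^2+\mathcal N\le R^2/(1-9\Sigma)$, which proves (a).

**Part (b):** We show that little noise occurs late in a round, so that $\Lambda$ is negligible in (19).

Call $(s,y)$, with $0<y\le1$, *good* if for every $\varepsilon>0$ there are $C$ and $\bar\nu>0$ with the following property. In every run with all $\nu_n\le\bar\nu$ and all $\tau_n\ge2$, if $\nu_1+\dots+\nu_l\le s$ and $[a,b)$ consists of layer-$l$ rounds, then

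$$\mathcal N_{\le l}\le(1-y+\varepsilon)\mathcal N+\varepsilon D+C\langle M_l(x_a)\rangle.\tag{21}$$

The pair $(0,1)$ is good. We claim that, for a universal $C_1$ and $0<\delta<1$, goodness of $(s,y)$ implies goodness of $(s+\delta,y')$ whenever

$$y':=y-\delta(1+\sqrt y)^2-C_1\delta^{3/2}/y>0.\tag{22}$$

Fix $\varepsilon\le y/2$ and the corresponding $C$ and $\bar\nu$. Choose $k$ with $\lfloor\varepsilon2^k\rfloor\ge\max\{1,5C/\varepsilon\}$, and reduce $\bar\nu$ to at most $\min\{\delta,\varepsilon/k\}$.

Suppose $\nu_1+\dots+\nu_{l'}\le s+\delta$. Take an interval of layer-$l'$ rounds and put $M=\langle M_{l'}(x_a)\rangle$. Let $l\le l'$ be the largest index with $\nu_1+\dots+\nu_l\le s$. The layers $l<n\le l'$ have $\sum\nu_n\le\delta+\bar\nu$. By (20), their noise $\mathcal N'$ is at most $18\delta(M+\mathcal N)$.

Fix $n$ with $l+k\le n\le l'$. The interval $(0,\varepsilon P_n]$ contains at least $\lfloor\varepsilon2^k\rfloor$ multiples $u$ of $P_l$. Apply (17) to the disjoint layer-$l$ rounds ending at the times $t_j+u$. For some such $u$,

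$$C\sum_j\langle M_l(x_{t_j+u})\rangle\le\varepsilon(\mathcal N+D).$$

Within round $j$, each layer-$(n-1)$ subtree performs a run of QMLHFL. Apply (21) to these runs on $[t_j+u,t_{j+1})$ and sum. This gives $\Lambda-\mathcal N'\le(1-y/2)\Lambda+2\varepsilon(\mathcal N+D)$, so

$$\Lambda\lesssim\big(\delta(M+\mathcal N)+\varepsilon(\mathcal N+D)\big)/y.$$

Next, use (18) with $p$ attaining $M_n(x_{t_j})$, followed by (17). We obtain

$$2\mu u\sum_j\langle f(Y_j)\rangle\le2\varepsilon(M+6\mathcal N+D).$$

Thus (19) becomes

$$\sqrt{W_n}\le\sqrt{\mathcal N_{>l}}+\sqrt{\mathcal N}+\sqrt E,\qquad E\lesssim\big(M+\delta\mathcal N+\varepsilon(\mathcal N+D)\big)/y.$$

Square this using $(\alpha+\beta)^2\le(1+\sqrt\delta)\alpha^2+2\beta^2/\sqrt\delta$. Multiply by $\nu_n$ and sum, using (20) for the layers $l<n<l+k$. The result is

$$\mathcal N'\le\delta\big(\sqrt{\mathcal N_{>l}}+\sqrt{\mathcal N}\big)^2+\frac{C_1\delta^{3/2}}y\mathcal N+C_2\big(M+\varepsilon(\mathcal N+D)\big),$$

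where $C_2$ depends only on $y$ and $\delta$. The square is at most

$$(1+y^{-1/2})(\mathcal N-\mathcal N_{\le l})+(1+\sqrt y)\mathcal N.$$

Add $\mathcal N_{\le l}$ to both sides. Its coefficient on the right is nonnegative by (22), so we may substitute (21). The coefficient of $\mathcal N$ becomes $1-y'+O_{y,\delta}(\varepsilon)$, and that of $D$ becomes $O_{y,\delta}(\varepsilon)$. Since $\varepsilon$ is arbitrary, the claim follows.

As $\delta\to0$, recursion (22) converges to the solution of $\dot y=-(1+\sqrt y)^2$, $y(0)=1$, as long as that solution is positive. It reaches zero at

$$\int_0^1\frac{dy}{(1+\sqrt y)^2}=2\ln2-1.\tag{23}$$

Hence every $s<s^*$ belongs to a good pair $(s,y)$. Apply (21) to the whole run with $l=N$ and $\varepsilon=y/4$. Together with $D\le R^2+\mathcal N$, it gives $D\le C(s)R^2$. ∎

## Appendix D: Proof of Theorem 3(c)

All losses below are nonnegative, convex, positively homogeneous of degree two, and have smoothness constant less than $L$. Each quantizer has finitely many random outcomes. For each outcome, it is continuous and positively homogeneous in its input. Quantizers may depend on time, since the clock of Appendix B can be appended at the end.

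**Turning a Vector:** Let $C_1\supset\dots\supset C_k$ be closed convex cones, and put

$$G_\varepsilon=\tfrac12\sum_j\varepsilon^j\operatorname{dist}^2(\cdot,C_j).$$

Given $p_0$, let $p_j$ be the projection of $p_{j-1}$ onto $C_j$. As $\varepsilon\to0$, every sufficiently long run of gradient descent on $G_\varepsilon$ takes $p_0$ to within $o(1)\|p_0\|$ of $p_k$.

Indeed, in $\lceil\varepsilon^{-j-1/2}\rceil$ steps, the $j$th term alone moves $p_{j-1}$ along a segment to within $o(1)\|p_0\|$ of $p_j$. Earlier terms vanish on that segment, and later terms contribute $O(\sqrt\varepsilon)\|p_0\|$ in total. Nonexpansiveness makes these errors additive, and $p_k$ is a minimizer. The argument is unchanged if we add a loss that vanishes on these segments.

We use two choices of cones, for a unit vector $e$.

- Planar sectors with angles $[j\pi/k,\pi]$ from $e$ take $e$ to $-\cos^k(\pi/k)\,e$.
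- Circular cones about $-e$ with half-angles $(1-j/k)\pi/2$ take any $p_0$ with $p_0^\top e\le0$ to $-\|p_0\|e$ as $k\to\infty$. The segments stay in the convex cone generated by $p_0$ and $-e$.

**Reflectors:** Call $\rho$ *attainable at depth $n$* if, for every $\eta>0$, there are a loss, a unit *entry vector* $e$, counts $\tau_1,\dots,\tau_{n+1}\ge2$ and quantizers for layers $1,\dots,n$ such that:

- the loss vanishes on the ray through $-e$;
- with probability at least $1-\eta$, the $\tau_{n+1}$ rounds of a layer-$n$ node take $e$ to within $\eta$ of $-\rho e$.

Call such a system a *reflector*. The planar sectors show that $1$ is attainable at depth $0$.

Suppose $\rho$ is attainable at depth $n-1$, and put $a=\nu_n(1+\rho)^2$. We claim that $\rho(1+a+\dots+a^J)^{1/2}$ is attainable at depth $n$ for every $J\ge0$.

Take a direct sum of depth-$(n-1)$ reflectors of accuracy $\eta$. Stage $0$ has one copy, and each stage $1,\dots,J$ has $r$ copies. Number the layer-$n$ rounds from $0$. The lower-layer quantizers of stage $j$ act separately on its copies during round $j$, and are exact at other times.

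At the end of round $j<J$, let

$$Q_n(x)=x+\sqrt{q_n}\,\|x^{(j)}\|\,(e_I-\bar e).$$

Here $x^{(j)}$ is the stage-$j$ component, $e_I$ is a uniformly chosen entry vector of stage $j+1$, and $\bar e=\mathbb Ee_I$. At other times, $Q_n$ is exact. Assumption 1 holds.

Each stage starts its round with at most $b_n$ copies at positive multiples of their entry vectors. Let $c_j$ be the norm of this positive part, so $c_0=1$. The other copies are at minimizers and do not move. Their total norm is $O(r^{-1/2})c_j$.

With probability at least $1-b_n^2(\eta+1/r)$, every child reflects every positive copy and the children choose distinct indices $I$. Each stage-$j$ message then has norm $(1+\rho+o(1))c_j$. Consequently,

$$c_{j+1}^2=(a+o(1))c_j^2\qquad(\eta\to0,\ r\to\infty).\tag{24}$$

Finished stages stay near their reflected positions, because these positions are minimizers. After round $J$, the model is therefore, with high probability, close to a point $p_0$ with

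$$\|p_0\|^2=\rho^2(1+a+\dots+a^J)+o(1).$$

This point lies in the cone generated by the negatives of the entry vectors, on which the loss vanishes.

Now add $G_\varepsilon$, using circular cones about $-e$, where $e$ is the entry vector of stage $0$. The first $J+1$ rounds involve finitely many steps and outcomes, so a small enough $\varepsilon$ changes them arbitrarily little. All later messages are exact. For large $\tau_{n+1}$, the turning argument brings the model close to $-\|p_0\|e$. This proves the claim.

**Divergence:** Suppose $\rho$ is attainable at depth $N-1$ and $a=\nu_N(1+\rho)^2>1$. Use the staged construction at the cloud with $J=T$, omitting the last addition of $G_\varepsilon$.

By (24), we can fix $\eta$ and $r$, independently of $T$, so that each round multiplies $c_j^2$ by at least $a'$ with conditional probability at least $p$, where $pa'>1$. The reflector's loss is positive at its entry vector, since that point moves. By homogeneity, $\mathbb EF(\mathbf w_T)\ge c(pa')^T$.

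It remains to show that such a $\rho$ exists. Let $\rho_n\ge1$ be the supremum of the values attainable at depth $n$. These suprema are nondecreasing in $n$. Suppose, to the contrary, that $\nu_N(1+\rho_{N-1})^2\le1$. Since $\nu_N>0$, all of $\rho_0,\dots,\rho_{N-1}$ are finite.

Put $y_n=\rho_n^{-2}$ for $n<N$, and $y_N=0$. The claim with $J\to\infty$ for $n<N$, and the supposition for $n=N$, give

$$y_{n-1}-y_n\ge\nu_n(1+\sqrt{y_{n-1}})^2.$$

Thus $\nu_n\le\int_{y_n}^{y_{n-1}}(1+\sqrt y)^{-2}dy$, with strict inequality for $n=N$. By (23), $\Sigma<2\ln2-1$, a contradiction. ∎
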